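\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Bipartite Matching with Roadmap Distances by Bisection:\\
A Short Proof of the $O(M\log M)$ Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of a theorem of Treleaven, Bialkowski and Frazzoli:
on a connected roadmap with $m$ roads and $n$ vertices, a minimum cost matching
between two sets of $M$ points each, under shortest-path distance, can be found in
$O(M\log M+m(m+n\log n)\log M)$ time, by a strongly polynomial algorithm.
The original proof passes through a convex program and quotes an algorithm
for convex cost flows. The present proof quotes no result about flows.
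Each direction of each road has a threshold, below which oncoming flow is ignored.
One run of Dijkstra's algorithm allows one threshold to be halved,
and when all thresholds are $1$ the flow is optimal.
\end{abstract}

\section{Introduction}

Let $S$ and $T$ be sets of $M$ points each, in a space with distance $d$.
A \emph{matching} pairs every point of $S$ with a different point of $T$.
Its cost is the sum of $d(s,t)$ over its pairs, and it is \emph{minimal}
if no matching costs less. Here the space is a \emph{roadmap},
a connected network of $m$ roads meeting at $n$ vertices,
and $d$ is the length of a shortest route.

\emph{Literature Review}:
On a line or a circle, a minimal matching can be found in $O(M\log M)$
time~\cite{KL,WPMK}. Treleaven, Bialkowski and Frazzoli~\cite{TBF} extended this
to every roadmap, at an additional cost of $O(m(m+n\log n)\log M)$.
They express the cost of each road as a function of one variable,
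show that these functions are convex and piecewise linear,
and prove that the resulting program has an integer optimum.
They solve it by the capacity-scaling algorithm of~\cite[Sec.~14.5]{AMO}.
To recover the matching quickly enough they take shortest paths to be unique
and show that the optimal flow is then supported on a multi-tree.

Skandalis and Valette~\cite{SV} give short proofs of the equivalence between
transport and flows on a graph. Zhai and Ouyang~\cite{ZO} derive the convex program
again, obtain integrality from total unimodularity, and go on to develop approximate
solvers. Wice~\cite{Wice} gives a near-linear algorithm for general minimum cost flow.
It does not imply the bound of~\cite{TBF}, since it is randomized
and its runtime depends on the size of the costs, which must be integers.

\emph{Contribution}:
We prove the full bound of~\cite{TBF} directly. The convex program, its integrality
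and the quoted algorithm are all replaced by one step, which halves one threshold
(Lemma~\ref{lem:halve}). The step is performed exactly
$2m(\lfloor\log_2M\rfloor+1)$ times. It maintains an integer flow from $S$ to $T$,
so there is nothing to round, there are no imbalances at vertices,
and no argument is needed to bound the number of augmentations.
Unique shortest paths and multi-trees are not used.

Several ingredients are borrowed. From~\cite{TBF} we keep the description of a flow
by one offset per road, the tables of lengths by flow level,
and the topological sweep that turns a flow into a matching.
Scaling, and the use of potentials with Dijkstra's algorithm,
go back to Edmonds and Karp~\cite{EK}.
The closest relatives of our algorithm are Minoux's scaled out-of-kilter
method~\cite{Minoux} and the method of Sokkalingam, Ahuja and Orlin~\cite{SAO},
which cancels cycles found by shortest paths, scale by scale;
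both handle general convex costs.
What we add is a pricing rule, with a separate threshold for each direction of a road,
under which an algorithm of this kind can be verified in a few lines.

\subsection{Organization}

Section~\ref{sec:circle} shows the idea on a circle, and
Section~\ref{sec:problem} states the theorem.
The whole proof is in Section~\ref{sec:proof}.
Section~\ref{sec:discussion} treats one-way roads.

\section{Bisection on a Circle}\label{sec:circle}

This section is only motivation. On a line, the net number of matches crossing a
location is forced: it is the number of points of $S$ to its left,
minus the number of points of $T$. On a circle this flow is determined up to an
additive constant, and the best constant is given by a weighted
median~\cite{WPMK,SV}. The median can be found by bisection.
Let $\Delta$ run down through the powers of two, and try both directions in turn.
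Whenever more than half of the circle carries at least $\Delta$ units
\emph{against} a direction, add $\Delta$ units \emph{in} that direction.

We shall do the same on a roadmap. A shortest-path computation will find
the cycle to which the test is applied.

\section{Problem Statement}\label{sec:problem}

\subsection{Notation}

An arc $a$ of a digraph runs from $a^-$ to $a^+$. Given real arc prices $c$,
a function $\pi$ on the vertices is a \emph{feasible potential} if
\begin{equation}\label{eq:feasible}
\pi(a^+)-\pi(a^-)\le c(a)\qquad\text{for every arc }a.
\end{equation}
With nonnegative prices, Dijkstra's algorithm finds the distances from a vertex,
and a tree of shortest paths, in $O(m+n\log n)$ time on a digraph with $n$ vertices
and $O(m)$ arcs~\cite{FT}. The same is true for any prices if a feasible potential
is known: use the nonnegative prices $c(a)+\pi(a^-)-\pi(a^+)$,
which shift all paths with the same ends by the same amount.
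In a strongly connected digraph the distances so found are again a feasible potential,
by the triangle inequality, and they give equality in~\eqref{eq:feasible}
along shortest paths from the source.

\subsection{Roadmaps}

A roadmap is a connected multigraph, loops allowed, with a set $V$ of $n$ vertices
and with $m\ge1$ edges of positive length, called \emph{roads}. Thus $n\le m+1$.
A point is given by a road and a coordinate along it.
Points may coincide with each other or with vertices.

Sort the points of $S$ and $T$ along each road, breaking ties arbitrarily,
and subdivide the road with one new node for each point.
The resulting graph $G$ has $n+2M$ nodes and $m+2M$ edges,
which we call \emph{segments}. A segment $e$ has a length $\ell(e)\ge0$,
and $d$ is the distance in $G$.

The two directions of a road are two \emph{arcs} $a$ and $\bar a$.
The $2m$ arcs form a strongly connected digraph on $V$.
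Each arc is a sequence of directed segments $e\in a$,
and $\bar e\in\bar a$ denotes the reverse of $e$.

\subsection{Objective}

Arithmetic operations, comparisons and array accesses are counted at unit cost.

\begin{theorem}[\cite{TBF}]\label{thm:main}
Given a roadmap and sets $S,T$ of $M\ge2$ points each on it,
a minimal matching can be computed deterministically in
\[
O\bigl(M\log M+m(m+n\log n)\log M\bigr)
\]
time and $O(M+m)$ space, by a strongly polynomial algorithm.
\end{theorem}

For a fixed roadmap this is $O(M\log M)$, which meets the lower bound
known for lines and circles~\cite[Lemma~2]{WPMK}.

\section{Optimal Matching on a Roadmap}\label{sec:proof}

\subsection{Flows and Prices}

A \emph{flow} is an integer function $h$ on directed segments, with $h(\bar e)=-h(e)$,
whose net outflow is $1$ at each node of $S$, $-1$ at each node of $T$,
and $0$ at each node of $V$. Its cost is $C(h)=\sum_e\ell(e)|h(e)|$,
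each segment being counted once.
To \emph{push} $t$ along an arc $a$ is to add $t$ to $h(e)$, and subtract $t$ from
$h(\bar e)$, for all $e\in a$. Pushing the same integer along every arc of a cycle
turns a flow into a flow.

An initial flow $f$ is obtained from any rooted spanning tree of $G$.
From each node to its parent, send the number of points of $S$ in its subtree minus
the number of points of $T$, and send nothing outside the tree.
Then $|f|\le M$ everywhere.

\begin{definition}[Prices]
Let $h$ be a flow, and let every arc $a$ have an integer \emph{threshold} $k_a\ge1$.
A segment $e\in a$ is \emph{opposed} if $h(e)\le-k_a$. The \emph{price} of $a$ is
\[
c(a)=\sum_{e\in a\text{ not opposed}}\ell(e)\;-\sum_{e\in a\text{ opposed}}\ell(e).
\]
\end{definition}

Since $e$ and $\bar e$ are never both opposed,
\begin{equation}\label{eq:twocycle}
c(a)+c(\bar a)\ge0 .
\end{equation}
If $h=f$ and all thresholds exceed $M$, then nothing is opposed,
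and $\pi=0$ is feasible. At the other extreme, feasibility certifies optimality.

\begin{lemma}[Optimality]\label{lem:opt}
If all thresholds are $1$ and there is a feasible potential $\pi$,
then $h$ is a flow of minimum cost.
\end{lemma}

\begin{proof}
Let $g$ be any flow. The difference $g-h$ has net outflow $0$ at every node,
so it is constant along each arc. Hence $g$ arises from $h$ by pushing
an amount $t_a\ge0$ along one arc $a$ of each road,
with as much entering each vertex as leaving it.
Such a push raises $|h(e)|$ by $t_a$ if $h(e)\ge0$, that is, if $e$ is not opposed.
Otherwise it lowers $|h(e)|$ by at most $t_a$. Therefore
\[
C(g)-C(h)\ \ge\ \sum_a t_a\,c(a)\ \ge\ \sum_a t_a\bigl(\pi(a^+)-\pi(a^-)\bigr)\ =\ 0.
\qedhere
\]
\end{proof}

\subsection{Obtaining an Optimal Flow}

Let $K$ be the least power of two greater than $M$.
Algorithm~\ref{alg:bisect} brings the thresholds down from $K$ to $1$.
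In it, $c$ always denotes the prices for the current flow and the current thresholds.

\begin{algorithm}[h!]
\caption{Bisection}\label{alg:bisect}
\begin{algorithmic}[1]
\STATE $h\gets f$, \ $\pi\gets0$, \ and $k_a\gets K$ for every arc $a$
\FOR{$\Delta=K/2,\,K/4,\,\ldots,\,1$}
\FOR{each arc $a$, say from $u$ to $v$}
\STATE\label{line:first} $\pi\gets$ the distances from $v$ under the prices $c$
\STATE $P\gets$ a simple shortest path from $v$ to $u$ (empty if $u=v$)
\STATE\label{line:halve} $k_a\gets\Delta$
\STATE\label{line:last} \textbf{if} $\pi(u)+c(a)<0$ \textbf{then}
push $\Delta$ along $a$ and along every arc of $P$
\ENDFOR
\ENDFOR
\RETURN $h$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Halving]\label{lem:halve}
If $\pi$ is feasible before lines~\ref{line:first}--\ref{line:last} are executed,
then it is feasible afterwards.
\end{lemma}

\begin{proof}
At the start, $k_a=2\Delta$ and every threshold is at least $\Delta$.
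Let $c_0$, $c_1$ and $c_2$ be the prices at the start, after line~\ref{line:halve}
and after line~\ref{line:last}. For the new $\pi$, write $\tau(b)=\pi(b^+)-\pi(b^-)$.
Then $\tau\le c_0$, with equality on $P$, and $\tau(a)=-\pi(u)$.
We must show that $\tau\le c_2$.

The prices $c_1$ and $c_0$ differ only at $a$, and line~\ref{line:last} tests whether
$c_1(a)<\tau(a)$. If there is no push, we are done.
Otherwise $a$ and $P$ form a cycle of negative $c_1$-price, on which $c_1\le\tau$.
This cycle uses no road twice, because $P$ is simple and, by~\eqref{eq:twocycle},
is not the single arc $\bar a$.
The push affects only the arcs $b$ of the cycle and their reverses.

\emph{The arc $b$.} A segment of $b$ that is opposed after the push was opposed at
the start. Indeed, its flow has risen by $\Delta$, while its threshold has fallen by at
most $\Delta$. Hence $c_2(b)\ge c_0(b)\ge\tau(b)$.

\emph{The arc $\bar b$.} If $e\in b$ is opposed just before the push,
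then $h(e)\le-\Delta$. So after the push $h(\bar e)\ge0$, and $\bar e$ is not opposed.
Thus no segment is counted negatively in both $c_1(b)$ and $c_2(\bar b)$.
Hence $c_2(\bar b)\ge-c_1(b)\ge-\tau(b)=\tau(\bar b)$.
\end{proof}

The potential is feasible initially, and so it is feasible throughout.
At the end all thresholds are $1$. By Lemma~\ref{lem:opt},
the algorithm returns a flow of minimum cost.

\subsection{Obtaining an Optimal Matching}

The sweep below is that of~\cite{TBF}. We store its sets in the manner of Vuillemin's
binomial queues~\cite{Vuillemin}. Trees that can be merged and split serve a similar
purpose in~\cite{FL}.

\begin{lemma}\label{lem:match}
From a flow $h$ of minimum cost, a minimal matching can be obtained in
$O((M+m)\log M)$ time.
\end{lemma}

\begin{proof}
The segments with $h(e)>0$ contain no directed cycle.
Such a cycle would consist of whole roads, and so have positive length,
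and removing one unit from it would lower the cost.
Visit the nodes in a topological order of these segments,
passing points of $S$ along them. At a node $x$, unite the sets that have arrived.
If $x\in S$, add $x$. If $x\in T$, remove one point and match it to $x$.
Then send $h(e)$ of the points along each outgoing segment $e$ with $h(e)>0$.
The net outflow condition says that exactly the required number of points is present.

This produces a matching whose points have travelled a total distance $C(h)$,
so its cost is at most $C(h)$. Conversely, any matching gives a flow of no greater
cost, by sending one unit along a shortest path for each pair.
So every matching costs at least $C(h)$, and ours is minimal.

The sweep performs $O(M+m)$ unions and splits. Store a set of $q$ points at the leaves
of a list of perfect binary trees, one for each power of two in the binary expansion
of $q$. A union is binary addition, in which a carry joins two equal trees under a new
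root. Splitting off $j$ points is binary subtraction of $j$, in which a borrow deletes
a root, and the subtracted trees form the new set. Both take $O(\log M)$ time.
\end{proof}

\subsection{Complexity Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Building $G$ and $f$ takes $O(M\log M+m)$ time.
During Algorithm~\ref{alg:bisect}, store $h$ by one offset for each arc,
so that $h(e)=f(e)+z_a$ for $e\in a$.
A push along $a$ changes only $z_a$ and $z_{\bar a}$.
Let $L_a$ be the length of $a$, and let $W_a(j)$ be the total length of the segments
$e\in a$ with $f(e)\le j$. Then
\[
c(a)=L_a-2W_a(-k_a-z_a).
\]
From one segment of $a$ to the next, $f$ changes by $\pm1$,
so its values on $a$ form an interval of integers.
Tabulate $W_a$ on this interval by adding up the lengths at each value and taking
prefix sums. Below the interval $W_a$ is $0$, and above it $W_a$ is $L_a$.
All the tables take $O(M+m)$ time and space, and any price is then available in
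$O(1)$ time.

A feasible potential is always at hand, so each execution of
lines~\ref{line:first}--\ref{line:last} takes $O(m+n\log n)$ time.
There are $2m\log_2K=O(m\log M)$ executions.
Together with Lemma~\ref{lem:match} this gives the stated time,
and every structure used has size $O(M+m)$.

Finally, all counters and offsets are $O(mM)$ in absolute value.
Every other number is formed from the input lengths and coordinates by addition and
subtraction, and is bounded by a constant times the total length of the roads.
For rational input all numbers therefore have polynomial size,
and the algorithm is strongly polynomial.
\end{proof}

\section{Discussion}\label{sec:discussion}

It is remarked in~\cite{TBF} that one-way roads can be accommodated,
and this is true of the present proof too.
Allow $\ell(e)$ and $\ell(\bar e)$ to differ, every arc still having positive length.
Charge flow by the length in the direction it travels,
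and let an opposed segment $e$ contribute $-\ell(\bar e)$ to the price.
The contributions of $e$ and $\bar e$ still have a nonnegative sum unless both are
opposed, and a push of $t$ still raises the cost of a segment by at least $t$ times its
contribution at threshold $1$. So~\eqref{eq:twocycle} and the three lemmas hold as
before. In the tables, $\ell(e)+\ell(\bar e)$ takes the place of $2\ell(e)$.
To forbid a direction, give each of its segments of positive length a new length
greater than $M$ times the total length of the roads.
If some matching can be routed legally, the algorithm returns a minimal one among those.

\begin{thebibliography}{99}

\bibitem{KL}
R.~M. Karp and S.-Y.~R. Li.
Two special cases of the assignment problem.
\emph{Discrete Mathematics}, 13:129--142, 1975.

\bibitem{WPMK}
M.~Werman, S.~Peleg, R.~Melter, and T.~Y. Kong.
Bipartite graph matching for points on a line or a circle.
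\emph{Journal of Algorithms}, 7:277--284, 1986.

\bibitem{TBF}
K.~Treleaven, J.~Bialkowski, and E.~Frazzoli.
An $O(M\log M)$ algorithm for bipartite matching with roadmap distances.
arXiv:1311.4609, 2013.

\bibitem{AMO}
R.~K. Ahuja, T.~L. Magnanti, and J.~B. Orlin.
\emph{Network Flows: Theory, Algorithms, and Applications}.
Prentice Hall, 1993.

\bibitem{SV}
G.~Skandalis and A.~Valette.
On the transportation cost norm on finite metric graphs.
arXiv:2601.16859, 2026.

\bibitem{ZO}
Y.~Zhai and Y.~Ouyang.
Deterministic and random bipartite matching on general networks:
convex flow reformulation, asymptotic properties, and fast algorithms.
arXiv:2609.10938, 2026.

\bibitem{Wice}
A.~Wice.
Maximum flow and minimum-cost flow in near-linear time.
arXiv:2612.21496, 2026.

\bibitem{EK}
J.~Edmonds and R.~M. Karp.
Theoretical improvements in algorithmic efficiency for network flow problems.
\emph{Journal of the ACM}, 19:248--264, 1972.

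\bibitem{Minoux}
M.~Minoux.
Solving integer minimum cost flows with separable convex cost objective polynomially.
\emph{Mathematical Programming Study}, 26:237--239, 1986.

\bibitem{SAO}
P.~T. Sokkalingam, R.~K. Ahuja, and J.~B. Orlin.
New polynomial-time cycle-canceling algorithms for minimum-cost flows.
\emph{Networks}, 36:53--63, 2000.

\bibitem{FT}
M.~L. Fredman and R.~E. Tarjan.
Fibonacci heaps and their uses in improved network optimization algorithms.
\emph{Journal of the ACM}, 34:596--615, 1987.

\bibitem{Vuillemin}
J.~Vuillemin.
A data structure for manipulating priority queues.
\emph{Communications of the ACM}, 21:309--315, 1978.

\bibitem{FL}
K.~Fox and J.~Lu.
A near-linear time approximation scheme for geometric transportation
with arbitrary supplies and spread.
arXiv:1907.04426, 2019.

\end{thebibliography}

\end{document}
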